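# The Price of Locality for Constrained k-Means with Outliers

Claude

*Autonomous unpublished manuscript*

**Abstract**

An optimal solution to Euclidean $k$-means with outliers assigns every retained point to its nearest center. This locality property fails under capacity or fairness constraints, and we ask what it costs to restore it. Suppose that $z$ of the $n$ points may be exempted from the nearest-center rule, and let $\lambda=n/(z+1)$. We give a deterministic polynomial-time algorithm that restores locality in any fair solution, and in any capacitated solution in dimension $d\ge2$, while increasing the cost by a factor of $O(k\lambda)$. For fairness this factor is optimal in every dimension when $k\le\lambda$. For unbounded $k$, the optimal factor is $\Theta(d\lambda^2)$. Capacities are cheaper: in high dimensions, $z$ additional outliers restore locality at a factor of $2\lambda$, which is optimal up to a constant. The main tool is a dimension-free lemma that keeps $k$ weighted points away from the cell boundaries of a Voronoi diagram.

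**2012 ACM Subject Classification** Theory of computation → Facility location and clustering

**Keywords and phrases** Clustering, outliers, fairness, capacities, Voronoi diagrams

## 1 Introduction

A $k$-means clustering is usually reported by listing its centers. The list suffices because each point, including one that arrives later, can find its cluster by looking for the nearest center. This remains true when outliers are removed, but it fails when the clusters must satisfy constraints. We consider the two constrained problems studied by Zhang, Huang, and Feng [19].

► **Definition 1** (capacitated and fair $k$-MeansOut). *An instance contains a set $\mathcal P\subset\mathbb R^d$ of $n$ points and integers $k\ge1$ and $m\ge0$. A solution consists of a set $\mathcal C\subset\mathbb R^d$ of at most $k$ centers, a set $\mathcal O\subseteq\mathcal P$ of at most $m$ outliers, and a map $\varphi:\mathcal P\setminus\mathcal O\to\mathcal C$. Its cost is $\sum_{p\in\mathcal P\setminus\mathcal O}\|p-\varphi(p)\|^2$.*

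*In the capacitated problem, each cluster $\varphi^{-1}(c)$ has at most $u$ points, for a given integer $u$. In the fair problem, $\mathcal P$ is divided into $\ell$ groups. Group $i$ must make up a fraction in $[\alpha_i,\beta_i]$ of each cluster and contribute at most $m_i$ outliers, where $\sum_i m_i=m$. A fair instance is **balanced** if $\alpha_i=\beta_i=1/\ell$ for all $i$. We write $\mathrm{opt}$ for the minimum cost of a feasible solution.*

For constant $k$ (and $\ell$), Zhang et al. [19] gave approximation schemes for both problems. Like the outlier-free algorithms of Ding and Xu [11] and Bhattacharya et al. [7], these schemes are designed to work without the *locality property*, the property that every point is served by its nearest center. Their output therefore need not have it. A client may be sent past a closer facility, and two almost identical individuals may be treated differently because of their groups. It is natural to ask whether such assignments can be made rare, and at what cost.

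► **Definition 2** ($z$-local solution). *A point $p\in\mathcal P\setminus\mathcal O$ is **misplaced** if some center is strictly closer to $p$ than $\varphi(p)$ is. A feasible solution is **$z$-local** if at most $z$ points are misplaced. The **price of locality** is the worst-case ratio between the infimum cost of a $z$-local solution and $\mathrm{opt}$. Throughout, $z$ is an integer with $0\le z<n$, and $\lambda=n/(z+1)$.*

This question gives outliers a second role. In a capacitated solution, discarding the misplaced points restores locality completely, using $z$ additional outliers. In a balanced solution, we can split each cluster into tuples containing one point from each group, as in the fairlets of Chierichetti et al. [9], and discard the tuples that contain a misplaced point. This uses at most $z$ additional outliers per group.

Several lines of work are related. Aurenhammer et al. [4] showed that size-constrained least-squares assignments are induced by power diagrams, that is, by a nearest-center rule with an additive price for each center. Gerrard and Church [12] studied closest-assignment constraints in integer programs for facility location. Arutyunova et al. [2] used outliers to obtain exact group ratios in fair $k$-center. Our question has the same form as the price of explainability of Dasgupta et al. [10], with Voronoi diagrams in place of threshold trees. We know of no earlier bounds on the price of locality.

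### 1.1 Our Results

The main result is an algorithm that can be applied after any algorithm for the constrained problem, including those of [19].

► **Theorem 3.** *Given a feasible solution to fair $k$-MeansOut, or to capacitated $k$-MeansOut with $d\ge2$, we can deterministically find in polynomial time a $z$-local solution with the same outliers and at most $O(k\lambda)$ times the cost. For the fair problem, the running time is $O(nd+k^4d)$.*

The hidden constant in the cost is absolute. The solution does not rely on ties: all but $z$ of the retained points have their own center as their *unique* nearest center. The only property of fairness that we use is that a union of feasible clusters is feasible. The theorem therefore covers all such *mergeable* constraints [3], including lower bounds on cluster sizes.

For large $k$, the price essentially stops growing with $k$.

► **Theorem 4.** *Every feasible instance of the problems in Theorem 3 has a $z$-local solution of cost $O(\lambda^2\min\{d,\log^2(2k)\})\cdot\mathrm{opt}$.*

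Our lower bounds use instances with $m=0$, and they cover both ways of exempting points. We call a solution *$z$-relaxed* if its clusters satisfy the constraints and at most $z$ points in total are discarded or misplaced.

► **Theorem 5.** *The following statements hold in every dimension $d\ge1$.*

1. *If $k\ge2$, $\lambda\ge40$, and $n$ is even, there is a balanced instance with two groups on which every $z$-relaxed solution costs $\Omega(\lambda\min\{k,\lambda\})\cdot\mathrm{opt}$.*
2. *If $0<\varepsilon\le1/64$ and $k\ge(8\varepsilon)^{-d}$, there are arbitrarily large balanced instances with $2d$ groups on which every $\lfloor\varepsilon n\rfloor$-relaxed solution costs $\Omega(d\varepsilon^{-2})\cdot\mathrm{opt}$.*

In particular, exact locality ($z=0$) has price $\Theta(kn)$ for the fair problem. For capacities in high dimensions, the factor $k$ disappears. Moreover, the outliers can be taken to be the points farthest from the centers, just as in the unconstrained problem.

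► **Theorem 6.** *The following statements hold for capacitated $k$-MeansOut.*

1. *Suppose that the instance is feasible, and that either $d\ge14\lambda\lceil\ln(2k)\rceil$ or $\mathcal P$ lies in a hyperplane. Then there is a set of at most $k$ centers with the following property. With ties broken suitably, discarding at most $m+z$ farthest points and assigning the others to nearest centers respects the capacities and costs at most $2\lambda\cdot\mathrm{opt}$.*
2. *If $2\le k\le\lambda/6$ and $k$ divides $n$, then in every dimension there is an instance on which every $z$-relaxed solution costs at least $\lambda\cdot\mathrm{opt}/13$.*

■ **Table 1** The price of locality, for $\lambda$ at least a sufficiently large constant. In the last row, the $z$ exempted points are discarded.

| Problem | Range | Lower bound | Upper bound |
|---|---|---|---|
| Fair | $2\le k\le\lambda$, any $d$ | $\Omega(k\lambda)$ | $O(k\lambda)$ |
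| Fair | $k\ge\lambda$, any $d$ | $\Omega(\lambda^2)$ | $O(\lambda^2\min\{d,\log^2k\})$ |
| Fair | $k\ge\lambda^d$, $n$ large | $\Omega(d\lambda^2)$ | $O(d\lambda^2)$ |
| Capacitated | $2\le k\le\lambda/6$, $d\ge14\lambda\lceil\ln(2k)\rceil$ | $\lambda/13$ | $2\lambda$ |

### 1.2 Our Techniques

For Theorem 3, we choose new sites and merge the clusters whose centroids fall in the same Voronoi cell. If a cluster has cost $\omega$ and its centroid is at distance $t$ from the cell boundary, then at most $\omega/t^2$ of its points are misplaced. We therefore need sites close to the centroids for which a weighted sum of inverse squared margins is small. The natural random constructions lose factors depending on $d$ or $\log k$.

We use local search instead. Two known observations suggest this. In Bang's solution of the plank problem [6], an extremal choice of signs produces a point outside a family of slabs. Telgarsky and Vattani [18] observed that local optima of Hartigan's method have gaps between their clusters. In both cases a point pulls the solution toward itself, which creates a margin. Sums of inverse squared margins also appear, for hyperplanes through the origin, in the strong polarization problem (see [1]), which we do not use.

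The difficulty is that sites must be held apart, yet remain easy to pull. We attach each site to an anchor by a potential that vanishes on a ball and grows cubically outside it. A site serving a fraction $W$ of the weight then has stiffness $O(\sqrt W)$ in one direction and only $O(W)$ in all orthogonal directions. The first stiffness is charged a constant number of times per site, and the second once per pair of sites. The squares of all these charges sum to a constant.

Theorem 4 adapts standard random partitions. For Theorem 6, we implement the prices of a power diagram by moving centers in a direction almost orthogonal to the data. The prices are paid in extra distance, much as in the money-burning mechanisms of Hartline and Roughgarden [13].

## 2 Preliminaries

Let $[k]=\{1,\dots,k\}$ and $x_+=\max\{x,0\}$. For a finite set $\mathcal X$ and a point $y$, let $\Delta(\mathcal X,y)=\sum_{x\in\mathcal X}\|x-y\|^2$ and $\Delta(y,\mathcal X)=\min_{x\in\mathcal X}\|x-y\|^2$. Let $c(\mathcal X)$ be the centroid of $\mathcal X$, and let $\Delta(\mathcal X)=\Delta(\mathcal X,c(\mathcal X))$. Running times count arithmetic operations and square roots.

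► **Lemma 7** ([15]). *We have $\Delta(\mathcal X,y)=\Delta(\mathcal X)+|\mathcal X|\cdot\|c(\mathcal X)-y\|^2$.*

► **Lemma 8.** *Let $\phi$ be the angle between a fixed nonzero vector and a uniformly random unit vector in $\mathbb R^d$. Then $\Pr[|\cos\phi|\ge t]\le2e^{-dt^2/2}$ for $t\in(0,1)$. For a positive integer $r<(d-1)/2$, we have*
$$\mathbb E[\cot^{2r}\phi]\le\Big(\frac{2r}{d-1-2r}\Big)^r.$$

**Proof.** The first inequality is the standard bound on spherical caps [5]. For the second, $\cot^2\phi$ is a ratio of independent chi-squared variables with $1$ and $d-1$ degrees of freedom. Its $r$-th moment is therefore $\prod_{i=1}^r\frac{2i-1}{d-1-2i}$. ◀

## 3 The Local-Search Algorithm

This section proves the following lemma. We have not optimized its constants.

► **Lemma 9.** *Let $K=10^9$. Given points $c_1,\dots,c_k\in\mathbb R^d$, weights $\omega_j\ge0$ with sum $\omega>0$, and $R>0$, we can find in $O(k^4d)$ time a set $\mathcal S$ of at most $k$ sites, together with a site $s(j)\in\mathcal S$ and a margin $t_j>0$ for each $j\in[k]$, such that*

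1. *$\|c_j-s(j)\|\le11R$;*
2. *$s(j)$ is the unique nearest site of every point $p$ with $\|p-c_j\|<t_j$;*
3. *$\sum_{j}\omega_j/t_j^2\le Kk\omega/R^2$.*

### 3.1 An Overview of Analysis

By scaling, assume that $R=1$. Let $w_j=\frac12(\omega_j/\omega+1/k)$, so that $\sum_jw_j=1$ and $w_j\ge1/(2k)$. Choose a maximal subset of $\{c_1,\dots,c_k\}$ with pairwise distances at least $9$, and call its members $a_i$ the *anchors*. Every $c_j$ is at distance less than $9$ from some anchor.

**The potential.** An assignment $\sigma$ of the indices $j\in[k]$ to anchors is *admissible* if $\|c_j-a_{\sigma(j)}\|\le15$ for all $j$. For such an assignment, define
$$W_i=\sum_{j:\sigma(j)=i}w_j,\qquad \psi(y)=10(\|y\|-1)_+^3,$$
$$G_i(s)=\psi(s-a_i)+\sum_{j:\sigma(j)=i}w_j\|c_j-s\|^2 .$$
The site $s_i$ is the minimizer of the differentiable convex function $G_i$, with $s_i=a_i$ if $W_i=0$. The potential is $\Phi(\sigma)=\sum_iG_i(s_i)$. Let $r_i$ be the unit vector in the direction of $s_i-a_i$, chosen arbitrarily if $s_i=a_i$.

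**Gaps.** The *rival* $\bar\sigma(j)$ is an index $i\ne\sigma(j)$ minimizing $\|c_j-s_i\|$. The *gap* of $j$ is
$$g_j=\|c_j-s_{\bar\sigma(j)}\|^2-\|c_j-s_{\sigma(j)}\|^2 ,$$
with $g_j=\infty$ if there is only one anchor. We call $j$ *critical* if $|g_j|\le1$.

**Classes.** We group the critical indices so that the members of a group pull one site in a common direction. Let $j$ be critical, and let $A=\sigma(j)$ and $B=\bar\sigma(j)$. If $W_A\le W_B$, then $j$ has *pivot* $i=A$ and *sign* $\zeta=-1$. Otherwise it has pivot $i=B$ and sign $\zeta=1$. Put $b_j=\zeta(c_j-s_i)$.

- If $|\langle b_j,r_i\rangle|\ge1$, then $j$ belongs to the *radial class* specified by $i$, $\zeta$, and the sign of $\langle b_j,r_i\rangle$. This class has *stiffness* $\kappa=\sqrt{W_i}$.
- Otherwise, $j$ belongs to the *tangential class* specified by the ordered pair $(A,B)$. This class has stiffness $\kappa=W_i=\min\{W_A,W_B\}$.

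All members of a class have the same pivot and sign. There are at most four radial classes per anchor, so
$$\sum_{\text{classes}}\kappa^2\le4\sum_iW_i+\sum_{A,B}W_AW_B=5.\tag{1}$$

Sort each class by nondecreasing gap. For a member $j$ of a class of stiffness $\kappa$, let $T_j$ be the prefix of the class ending at $j$, and define
$$\tau_j=\sum_{l\in T_j}w_l,\qquad \theta_j=\frac{\tau_j}{31(\kappa+\sqrt{\tau_j})}.$$
We will show that if $g_j<\theta_j/2$, then sending all of $T_j$ to their rivals decreases the potential substantially. When no such move remains, inequality (1) bounds the sum of inverse squared gaps.

■ **Algorithm 1** The local search for $R=1$.

1. Assign each $j\in[k]$ to an anchor nearest to $c_j$.
2. Compute the sites, rivals, and gaps of the current assignment $\sigma$.
3. If some $g_j<-1$, reassign $j$ to its rival and go to step 2.
4. If some critical $j$ has $g_j<\theta_j/2$, reassign every member of $T_j$ to its rival and go to step 2.
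5. Return the sites, with $s(j)=s_{\sigma(j)}$ and $t_j=\min\{g_j,1\}/48$.

### 3.2 Proof of Lemma 9

We first show that the sites stay close to their anchors. Let $q_i=(\|s_i-a_i\|-1)_+$.

▷ **Claim 10.** *If $\sigma$ is admissible, then $q_i\le\sqrt{W_i}$ for all $i$. Any two sites are at distance at least $5$, and every $c_j$ is at distance less than $11$ from some site. Reassigning indices with $g_j\le1$ to their rivals preserves admissibility.*

**Proof.** The first statement is immediate if $W_i=0$. Otherwise, let $\mu_i$ be the weighted centroid of the points assigned to $i$, so that $\|\mu_i-a_i\|\le15$. Up to an additive constant, $G_i(s)=W_i\|s-\mu_i\|^2+\psi(s-a_i)$. Its minimizer lies on the segment from $a_i$ to $\mu_i$, and stationarity gives
$$30q_i^2=2W_i\|s_i-\mu_i\|\le30W_i .$$
This also shows that $s_i$ can be computed by solving a quadratic equation.

It follows that $\|s_i-a_i\|\le2$, which gives the two distance bounds. If $g_j\le1$, then the rival site is within distance $\sqrt{122}$ of $c_j$, because either it or $s_{\sigma(j)}$ is a nearest site. Its anchor is therefore within distance $\sqrt{122}+2<15$ of $c_j$. ◁

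▷ **Claim 11.** *For a critical index $j$, reassigning the members of $T_j$ to their rivals changes the potential by at most $\tau_j(g_j-\theta_j)$.*

**Proof.** Let $i$, $\zeta$, and $\kappa$ be the pivot, sign, and stiffness of the class of $j$. Write $\tau=\tau_j$ and $\theta=\theta_j$, and note that $\theta\le\sqrt\tau\le1$.

We first find a vector $v$ with $\|v\|\le1$ and $\langle b_l,v\rangle\ge1$ for all members $l$ of the class. For a radial class, one of $\pm r_i$ works. For the tangential class $(A,B)$, let $h=\|s_A-s_B\|\ge5$ and $e=(s_A-s_B)/h$. Expanding the definition of the gap gives
$$\langle s_A-c_l,e\rangle=\frac h2-\frac{g_l}{2h}\ge2,\qquad \langle c_l-s_B,e\rangle=\frac h2+\frac{g_l}{2h}\ge2.$$
Hence $\langle b_l,e\rangle\ge2$ for either pivot. Since $|\langle b_l,r_i\rangle|<1$, the vector $v=e-\langle e,r_i\rangle r_i$ works. It is orthogonal to $r_i$.

Next we bound the effect of moving $s_i$ by $\theta v$. Let $y=s_i-a_i$. Since $\nabla G_i(s_i)=0$, we have
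$$G_i(s_i+\theta v)-G_i(s_i)\le W_i\theta^2+D,$$
where $D=\psi(y+\theta v)-\psi(y)-\theta\langle\nabla\psi(y),v\rangle$.

For a radial class, the second derivative of $\psi$ along the move is at most $60(q_i+\theta)$. Thus $D\le30(q_i+\theta)\theta^2$.

For a tangential class, we have $\langle\nabla\psi(y),v\rangle=0$ and
$$\|y+\theta v\|\le\sqrt{(1+q_i)^2+\theta^2}\le1+q_i+\theta^2/2.$$
Thus
$$D\le10\big((q_i+\theta^2/2)^3-q_i^3\big)\le15\theta^2(q_i+\theta^2/2)^2\le30(q_i^2+\theta)\theta^2 .$$

In both cases $W_i\le\kappa$, and Claim 10 gives $D\le30(\kappa+\theta)\theta^2$.

Now reassign $T_j$ while keeping all sites fixed. This changes the sum of the functions $G$ by $\sum_{l\in T_j}w_lg_l\le\tau g_j$. It also replaces $G_i(s)$ by $G_i(s)+\zeta\sum_{l\in T_j}w_l\|c_l-s\|^2$. Moving $s_i$ by $\theta v$ afterwards changes the sum by at most
$$(31\kappa+30\theta)\theta^2-2\theta\sum_{l\in T_j}w_l\langle b_l,v\rangle+\tau\theta^2\le31(\kappa+\sqrt\tau)\theta^2-2\theta\tau=-\theta\tau .$$
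Recomputing the optimal sites can only decrease the sum further. ◁

**Proof (of Lemma 9).** The initial assignment is admissible and has potential at most $81$. By Claim 10, all later assignments are admissible. Step 3 decreases the potential by at least $1/(2k)$. By Claim 11, step 4 decreases it by at least
$$\tau_j\theta_j/2\ge\tau_j^2/124\ge1/(496k^2).$$
Since the potential is nonnegative, there are $O(k^2)$ rounds. Each takes $O(k^2d)$ time.

At termination all gaps are positive. Thus $s(j)$ is the site nearest to $c_j$, and Claim 10 gives property 1.

For property 2, suppose that $\delta=\|p-c_j\|<t_j$ and that another site $s$ is at least as close to $p$ as $s(j)$ is. Then $\|c_j-s\|\le\|c_j-s(j)\|+2\delta$. This gives $g_j\le44\delta+4\delta^2\le48\delta<g_j$, a contradiction.

For property 3, consider a class with prefix weights $\tau_{(1)}<\tau_{(2)}<\cdots$. Summing over its members, we obtain
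$$\sum_j\frac{w_j}{\tau_j^2}\le\frac1{\tau_{(1)}}+\sum_{l\ge2}\Big(\frac1{\tau_{(l-1)}}-\frac1{\tau_{(l)}}\Big)\le\frac2{\tau_{(1)}}\le4k.\tag{2}$$
Every critical index satisfies $g_j\ge\theta_j/2$, and therefore
$$g_j^{-2}\le2\cdot62^2\big(\kappa^2\tau_j^{-2}+\tau_j^{-1}\big).$$
Every other index satisfies $g_j>1$. Using (1), (2), and $w_j\le\tau_j$, we get
$$\sum_{j\in[k]}\frac{w_j}{\min\{g_j,1\}^2}\le1+2\cdot62^2(20k+k).$$
Property 3 now follows from $\omega_j\le2\omega w_j$ and the definition of $t_j$. ◀

## 4 Applications

Consider a feasible solution with nonempty clusters $\mathcal P_1,\dots,\mathcal P_k$, decreasing $k$ if necessary. Let $c_j=c(\mathcal P_j)$ and $\omega=\sum_j\Delta(\mathcal P_j)$. By Lemma 7, $\omega$ is at most the cost of the solution. We assume that $\omega>0$, since otherwise the clusters are singletons and their centroids give a $0$-local solution.

Given a set $\mathcal S$ of sites, *merging along $\mathcal S$* means assigning all of $\mathcal P_j$ to the site nearest to $c_j$, for each $j$, and deleting unused sites. By Lemma 7, the resulting cost is
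$$\omega+\sum_j|\mathcal P_j|\,\Delta(c_j,\mathcal S).\tag{3}$$
Merging preserves fairness. To restore capacities, we split the merged clusters again.

► **Lemma 12.** *Let $d\ge2$, let $q$ be a positive integer, and let $\mathcal Q\subset\mathbb R^d$ have at most $qu$ points. Every neighborhood of any point $s$ contains $q$ centers such that each point of $\mathcal Q$ has a unique nearest one, and each center is nearest to at most $u$ points.*

**Proof.** Assume that $q\ge2$. Project orthogonally onto a plane on which the points of $\mathcal Q$ remain distinct. Perturb $s$ so that its projection, which we take as the origin, is neither a projected point nor collinear with two of them. Add dummy points in general position until there are exactly $qu$. When a half-plane rotates about the origin, the number of points in it changes by one at a time.

We construct vectors $y_1,\dots,y_q$ in the plane such that each point $p$ has a unique maximizer of $\langle p-s,y_i\rangle$, and each $y_i$ is the maximizer for $u$ points. If $q=2$, we take the two unit normals of a halving line through the origin.

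If $q\ge3$, choose $q$ rays from the origin that avoid the points and divide them into sectors of $u$ points each. We may assume that all sector angles are less than $\pi$. Indeed, otherwise some half-plane contains at most $u$ points, and by rotation some half-plane contains exactly $u$, with none on its boundary. Use this half-plane as one sector, divide the opposite half-plane into $q-1\ge2$ sectors, and narrow the first sector slightly.

The tangents to the unit circle at these rays bound a polygon. The normal cones at its vertices are exactly the sectors, so we take the vertices as the vectors $y_i$.

For all sufficiently small $\eta>0$, the centers $s+\eta y_i$ have the required properties. ◀

Apply Lemma 12 at every site, with $q$ equal to the number of clusters merged there. This uses at most $k$ centers and respects the capacities. If the neighborhoods are small enough, the cost at most doubles, and every point whose own site was its unique nearest site now has its own center as its unique nearest center. The general-position choices need only avoid polynomially many linear conditions, so the splitting takes polynomial time. It therefore suffices to analyze merging.

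### 4.1 The Bound for Few Centers

**Proof (of Theorem 3).** Apply Lemma 9 with $\omega_j=\Delta(\mathcal P_j)$ and $R^2=2Kk\omega/(z+1)$, and merge along the resulting sites. At most $\omega_j/t_j^2$ points of $\mathcal P_j$ are at distance $t_j$ or more from $c_j$. The total number of such points is at most $Kk\omega/R^2<z+1$. Every other retained point has its own site as its unique nearest site.

By (3), the cost is at most $\omega+121nR^2=(1+242Kk\lambda)\omega$. Computing the centroids and weights takes $O(nd)$ time. ◀

### 4.2 The Bound for Many Centers

For large $k$ we use random sites. The first construction below is the classical Poisson–Voronoi tessellation [17], whose separation bound has the same order as that of the ball partitions of Charikar et al. [8]. The second uses the exponential shifts of Miller et al. [16], implemented here by moving the sites.

► **Lemma 13.** *There is $\gamma=O(\min\{\sqrt d,\log(2k)\})$ such that, for every $R>0$, some random locally finite set $\mathcal S$ satisfies the following for all $j\in[k]$ and $p\in\mathbb R^d$. We have $\mathbb E[\Delta(c_j,\mathcal S)]\le4R^2$, and $p$ and $c_j$ have the same unique nearest site except with probability at most $\gamma\|p-c_j\|/R$.*

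**Proof.** We give one construction with $\gamma=\sqrt d$ and, for $d>400\ln k$, one with $\gamma=12\ln(10k)$.

*First construction.* Let $\mathcal S$ be a homogeneous Poisson process with one expected point per ball of radius $R$. Take $c_j$ as the origin, let $s$ be its nearest site, and let $D=\|s\|$. The variable $(D/R)^d$ is exponential with mean $1$, so $\mathbb E[D^2]\le2R^2$ and $\mathbb E[(D/R)^{d-1}]\le1$. The direction $s/D$ is uniform and independent of $D$.

Let $f(\delta)$ be the probability that two given points at distance $\delta$ have different nearest sites. Take $p=\delta e$ for a unit vector $e$. Conditioned on $s$, the other sites form a Poisson process outside the ball $B(0,D)$. The conditional probability of separation is therefore at most the expected number of sites in $B(p,\|p-s\|)\setminus B(0,D)$.

In a unit direction $v$, the ball $B(p,\|p-s\|)$ extends to distance $D+\delta\langle v-s/D,e\rangle+o(\delta)$ from the origin. For uniform $v$, the expected number of sites is thus
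$$\delta\,dD^{d-1}R^{-d}\,\mathbb E_v\big[\langle v-s/D,e\rangle_+\big]+o(\delta).$$
It is always at most $R^{-d}((D+2\delta)^d-D^d)$, so dominated convergence applies. Averaged over both directions, $\langle v-s/D,e\rangle_+$ is at most $d^{-1/2}$. Hence $\limsup_{\delta\to0}f(\delta)/\delta\le\sqrt d/R$. Since $f$ is subadditive, $f(\delta)\le\sqrt d\,\delta/R$ for all $\delta$. Ties have probability zero.

*Second construction.* By Lemma 8 and a union bound, some unit vector $v$ satisfies $|\langle v,c_i-c_l\rangle|\le\|c_i-c_l\|/10$ for all $i,l$. Let $X_1,\dots,X_k$ be independent exponential variables of rate $\beta=\ln(10k)/R$, and put $s_i=c_i+(2R-X_i)v$. The event $\mathcal E$ that all $X_i\le R$ has probability at least $0.9$. We take $\mathcal S=\{s_1,\dots,s_k\}$ conditioned on $\mathcal E$. Then $\Delta(c_j,\mathcal S)\le4R^2$.

Fix $j$, and let $J=\{i:\|c_i-c_j\|\le5R\}$. For $i\in J$, the quantity $\|c_j-s_i\|^2$ decreases at rate at least $R$ as $X_i$ ranges over $[0,R]$. Extend it to $X_i>R$ with slope $-R$, and call the resulting variable $Y_i$.

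Without conditioning on $\mathcal E$, fix all variables except $X_i$. Up to a null set, $Y_i$ is the smallest exactly when $X_i>x$, for some $x\ge0$. It is the smallest by more than $y$ whenever $X_i>x+y/R$. Using memorylessness and summing over $i\in J$, the two smallest values differ by at most $y$ with probability at most $1-e^{-\beta y/R}\le\beta y/R$.

Let $\delta=\|p-c_j\|$. We may assume that $\delta\le R/2$, as the claim is trivial otherwise. Suppose that $\mathcal E$ holds and that $p$ and $c_j$ do not have the same unique nearest site. Then the two smallest distances from $c_j$ to the sites satisfy $D_1\le2R$ and $D_2\le D_1+2\delta\le3R$. Both sites have indices in $J$, and $D_2^2-D_1^2\le10\delta R$. The conditional probability of this event is at most $10\beta\delta/0.9\le12\beta\delta$. ◀

**Proof (of Theorem 4).** Start from an optimal solution, and merge along the sites of Lemma 13 with $R=3\gamma\sqrt{n\omega}/(z+1)$. By the Cauchy–Schwarz inequality, the expected number of retained points whose own site is not their unique nearest site is at most $\gamma\sqrt{n\omega}/R=(z+1)/3$. The expectation of the second term in (3) is at most $4nR^2$.

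By Markov's inequality, with probability at least $1/3$ there are at most $z$ such points and the cost is at most $\omega+12nR^2=(1+108\gamma^2\lambda^2)\omega$. ◀

## 5 Tight Bounds for the Constrained Cases

### 5.1 The Bounds for Capacitated k-MeansOut

An overloaded center can shed points by moving away from them. The next lemma shows that all centers can do this simultaneously.

► **Lemma 14.** *Given points $c_1,\dots,c_k$, a unit vector $v$, and $\rho>0$, there are sites $s_j=c_j+h_jv$ with $h_j\ge0$ and a partition $\mathcal Q_1,\dots,\mathcal Q_k,\mathcal O'$ of $\mathcal P$ such that*

1. *each point $p$ takes a cheapest option, where joining $\mathcal Q_j$ costs $\|p-s_j\|^2$ and joining $\mathcal O'$ costs $\rho^2$;*
2. *$|\mathcal Q_j|\le u$, with equality whenever $h_j>0$.*

**Proof.** Choose $H$ so large that each $c_j+Hv$ is farther than $\rho$ from all of $\mathcal P$. Consider pairs $(h,x)$, where $h\in[0,H]^k$ and $x$ assigns the points fractionally to the $k+1$ options. Let $x_j$ be the total load of option $j$. Map $(h,x)$ to the set of pairs $(h',x')$ such that $h'$ maximizes $\sum_jh'_j(x_j-u)$ and $x'$ uses only options that are cheapest under $h$.

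This correspondence acts on a compact convex set, has nonempty convex values, and has a closed graph. By Kakutani's theorem [14], it has a fixed point. At a fixed point, $x_j>u$ would imply $h_j=H$ and hence $x_j=0$, which is impossible. Also, $x_j<u$ implies $h_j=0$.

Thus both properties hold fractionally. For this $h$, they define a transportation polytope with integer data, which has an integral vertex. ◀

**Proof (of Theorem 6).** *Upper bound.* Take a feasible partition $\mathcal P_1,\dots,\mathcal P_k,\mathcal O$ minimizing $\omega=\sum_j\Delta(\mathcal P_j)$, so that $\omega\le\mathrm{opt}$. As before, assume that the clusters are nonempty and that $\omega>0$. Their centroids $c_j$ are distinct, since swapping two points between clusters with the same centroid would decrease $\omega$.

For a unit vector $v$, let $\xi_p$ be the maximum over $j$ of the squared cotangent of the angle between $v$ and $p-c_j$. A term with $p=c_j$ counts as zero. We claim that $v$ can be chosen parallel to no difference $c_i-c_j$ and such that
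$$\sum_{p\in\mathcal P}\xi_p<\frac{z+1}2.\tag{4}$$
If $\mathcal P$ lies in a hyperplane, take its normal. Otherwise, take $v$ uniformly at random and let $r=\lceil\ln(2k)\rceil$. Lemma 8 gives
$$\mathbb E[\xi_p]\le\mathbb E[\xi_p^r]^{1/r}\le k^{1/r}\frac{2r}{d-1-2r}\le\frac{2e}{11\lambda}<\frac1{2\lambda},$$
which proves the claim.

Apply Lemma 14 with $\rho^2=2\omega/(z+1)$. The resulting sites are distinct. Every retained point is assigned to a nearest site within distance $\rho$, and every point of $\mathcal O'$ is at distance at least $\rho$ from all sites. The cost is at most $n\rho^2=2\lambda\omega$.

It remains to count the outliers. Comparing each point's option with its option in the original partition, and using Lemma 7, we obtain
$$\rho^2|\mathcal O'|+\sum_j\Delta(\mathcal Q_j,s_j)\le\rho^2m+\omega+\sum_j|\mathcal P_j|h_j^2\le\rho^2m+\omega+\sum_j|\mathcal Q_j|h_j^2 .\tag{5}$$
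The second step holds because $h_j>0$ implies $|\mathcal Q_j|=u\ge|\mathcal P_j|$.

Let $p\in\mathcal Q_j$. If $p\ne c_j$, the squared distance from $s_j$ to the line through $c_j$ and $p$ is at least $h_j^2/(1+\xi_p)$. If $p=c_j$, then $\|p-s_j\|=h_j$. In either case,
$$h_j^2\le(1+\xi_p)\|p-s_j\|^2\le\|p-s_j\|^2+\xi_p\rho^2.$$
Substituting this into (5) and using (4) gives
$$|\mathcal O'|\le m+\omega/\rho^2+\sum_p\xi_p<m+z+1.$$

*Lower bound.* Let $s=z+1$ and $u=n/k\ge6s$. Place $\lceil k/2\rceil u+s$ distinct points within distance $\eta$ of the origin, and $\lfloor k/2\rfloor u-s$ within distance $\eta$ of a unit vector $e_1$. As $\eta\to0$, we have $\mathrm{opt}\le s+o(1)$.

In a $z$-relaxed solution, consider the points that are neither discarded nor misplaced. More than $\lceil k/2\rceil u$ of them lie near the origin, and more than $(\lfloor k/2\rfloor-1)u$ lie near $e_1$. They need at least $\lceil k/2\rceil+1$ and $\lfloor k/2\rfloor$ centers, respectively. Hence one center is nearest to a point on each side.

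The distances from the origin and from $e_1$ to the center set therefore sum to at least $1-o(1)$. Each side retains at least $n/3-2s\ge n/6$ points, so the cost is at least $n/12-o(1)$. For small $\eta$, this exceeds $\lambda\cdot\mathrm{opt}/13$. ◀

### 5.2 The Lower Bounds for Fair k-MeansOut

The first instance carries a small surplus of one group along a line, so that no interior cut is balanced.

**Proof (of Theorem 5, part 1).** Let $s=z+1$ and $q=\min\{k,\lfloor\lambda/20\rfloor\}\ge2$. Form a sequence of $s$ red points, followed by $n/2-s$ pairs in the order red, blue, followed by $s$ blue points. Divide it into $q$ consecutive blocks of nearly equal size. Each block has at least $20s$ points. Place block $b$ on the first coordinate axis within distance $\eta$ of $b$, keeping the points distinct and in order. The $o(1)$ terms below refer to $\eta\to0$.

Match the $i$-th red point with the $i$-th blue point. Matched points are at most $2s+1$ positions apart, and at most $s+1$ pairs cross each boundary between blocks. Assign each pair to the center $b$, where block $b$ contains its red point. This solution is balanced and shows that $\mathrm{opt}\le2sq$.

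Consider a $z$-relaxed solution. For each point $p$, choose a nearest center, taking $\varphi(p)$ if $p$ is neither discarded nor misplaced. Let $\nu(p)$ be the first coordinate of that center. If $c$ and $c'$ are nearest to $p$ and $p'$, respectively, then $\langle p'-p,c'-c\rangle\ge0$. Hence $\nu$ is nondecreasing along the sequence.

Suppose that $\nu$ is not constant on the middle $n-2s$ points. Then, for some $y$, the set $\{p:\nu(p)\le y\}$ is a prefix with at least $s$ more red than blue points. The union of the clusters whose centers have first coordinate at most $y$ is balanced. It differs from this prefix in at most $z<s$ points, a contradiction.

Thus all but $3s$ points are served by centers with a common first coordinate $y$. Each block contains at least $n/(2q)$ such points, so the cost is at least
$$\frac n{2q}\min_y\sum_{b=1}^q(b-y)^2-o(1)=\frac{n(q^2-1)}{24}-o(1).$$
The ratio to $\mathrm{opt}$ is at least $\lambda q/64-o(1)$. ◀

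The second instance has a small imbalance in each coordinate direction. Fair Voronoi cells must then be wide in many directions at once.

**Proof (of Theorem 5, part 2).** Let $L$ be the largest multiple of $8$ with $L\le1/(8\varepsilon)$. Then $L\ge1/(16\varepsilon)$ and $k\ge L^d$. For $a\in[d]$ and $x\in\mathbb R^d$, let $\chi_a(x)=1$ if $x_a>(L+1)/2$, and let $\chi_a(x)=-1$ otherwise. The groups are $(a,+)$ and $(a,-)$ for $a\in[d]$.

At each grid point $x\in[L]^d$, place $M$ *packets*. A packet contains $L\pm\chi_a(x)$ points of group $(a,\pm)$ for each $a$, and so has $2dL$ points. Put the packets on disjoint arcs of the curve
$$\{x+\eta(t,t^2,\dots,t^d):t\in[0,1]\},\qquad \eta=\frac1{4\sqrt d},$$
with all points distinct. The asymptotic notation below refers to $M\to\infty$, with $d$, $k$, and $L$ fixed.

We first bound the optimum. Open a center at every grid point. On each grid line in direction $a$, and for each $t\in[L-1]$, send $M\min\{t,L-t\}$ points of group $(a,+)$ from position $t+1$ to position $t$. Send the same number of points of group $(a,-)$ in the opposite direction. Enough points are available because $L/2\le L-1$. Assign all other points to their own grid point. Each center receives exactly $ML$ points of each group, and each point is within distance $5/4$ of its center. Thus $\mathrm{opt}\le2n$.

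Now consider an $\lfloor\varepsilon n\rfloor$-relaxed solution, and associate each packet with a center nearest to its first point. The bisector of two centers meets each curve in at most $d$ points. Consequently, all but $O(1)$ packets lie in the interior of a single Voronoi cell. Hence all but $\varepsilon n+O(1)$ points are served by the center associated with their packet.

Choose a uniformly random packet, with grid point $x$ and associated center $c$. There are $n/(2dL)$ packets, and in each of them group $(a,+)$ exceeds group $(a,-)$ by $2\chi_a(x)$. The actual clusters are balanced, and each exceptional point affects at most two group counts. Therefore
$$\frac n{dL}\sum_{a\in[d]}\mathbb E\Big[\big|\mathbb E[\chi_a(x)\mid c]\big|\Big]\le2\varepsilon n+O(1).$$
The average of the $d$ expectations is thus at most $2\varepsilon L+o(1)\le1/4+o(1)$. For a uniformly random $a$, it follows that
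$$\Pr[\chi_a(x)\ne\chi_a(c)]\ge3/8-o(1).$$

Since $x_a$ is uniform on $[L]$, it lies within $L/8$ of $(L+1)/2$ with probability $1/4$. Hence $|x_a-c_a|\ge L/8$ with probability at least $1/8-o(1)$. Excluding the exceptional points removes a fraction of at most $1/64+o(1)$.

For large $M$, at least a tenth of all pairs consisting of a point and a coordinate therefore contribute at least $(L/8-\eta)^2$ to the cost. The cost is $\Omega(ndL^2)=\Omega(d\varepsilon^{-2})\cdot\mathrm{opt}$. ◀

## 6 Conclusions

For fair $k$-means with outliers, the price of locality is $\Theta(k\lambda)$ when $k\le\lambda$, regardless of the dimension, and $\Theta(d\lambda^2)$ when $k$ is unrestricted. In each fixed dimension it is $\Theta(\lambda\min\{k,\lambda\})$. For capacities in high dimensions, additional outliers restore locality at a price of $\Theta(\lambda)$.

Two ranges remain open. For fairness with $k>\lambda$ in high dimensions, our bounds can differ by a factor of $O(\log^2k)$. For capacities in a fixed dimension $d\ge2$, we do not know whether the price is $O(\lambda)$ independently of $k$. It would also be useful to replace the fixed-point argument in Theorem 6 by a polynomial-time algorithm.

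## References

1. G. Ambrus. *Analytic and Probabilistic Problems in Discrete Geometry*. PhD thesis, University College London, 2009.
2. A. Arutyunova, I. Fast, A. Hennes, C. Krollmann, D. R. Schmidt, and M. Schmidt. Exact ratio preservation via outliers for fair $k$-center clustering. arXiv:2607.05342, 2026.
3. A. Arutyunova and M. Schmidt. Achieving anonymity via weak lower bound constraints for $k$-median and $k$-means. In *STACS*, 2021.
4. F. Aurenhammer, F. Hoffmann, and B. Aronov. Minkowski-type theorems and least-squares clustering. *Algorithmica*, 20:61–76, 1998.
5. K. Ball. An elementary introduction to modern convex geometry. In *Flavors of Geometry*, Cambridge University Press, 1997.
6. T. Bang. A solution of the "plank problem". *Proc. Amer. Math. Soc.*, 2:990–993, 1951.
7. A. Bhattacharya, R. Jaiswal, and A. Kumar. Faster algorithms for the constrained $k$-means problem. *Theory Comput. Syst.*, 62(1):93–115, 2018.
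8. M. Charikar, C. Chekuri, A. Goel, S. Guha, and S. Plotkin. Approximating a finite metric by a small number of tree metrics. In *FOCS*, 1998.
9. F. Chierichetti, R. Kumar, S. Lattanzi, and S. Vassilvitskii. Fair clustering through fairlets. In *NIPS*, 2017.
10. S. Dasgupta, N. Frost, M. Moshkovitz, and C. Rashtchian. Explainable $k$-means and $k$-medians clustering. In *ICML*, 2020.
11. H. Ding and J. Xu. A unified framework for clustering constrained data without locality property. *Algorithmica*, 82(4):808–852, 2020.
12. R. A. Gerrard and R. L. Church. Closest assignment constraints and location models: Properties and structure. *Location Science*, 4(4):251–270, 1996.
13. J. D. Hartline and T. Roughgarden. Optimal mechanism design and money burning. In *STOC*, 2008.
14. S. Kakutani. A generalization of Brouwer's fixed point theorem. *Duke Math. J.*, 8:457–459, 1941.
15. T. Kanungo, D. M. Mount, N. S. Netanyahu, C. D. Piatko, R. Silverman, and A. Y. Wu. A local search approximation algorithm for $k$-means clustering. *Comput. Geom.*, 28:89–112, 2004.
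16. G. L. Miller, R. Peng, and S. C. Xu. Parallel graph decompositions using random shifts. In *SPAA*, 2013.
17. J. Møller. Random tessellations in $\mathbb R^d$. *Adv. Appl. Probab.*, 21:37–73, 1989.
18. M. Telgarsky and A. Vattani. Hartigan's method: $k$-means clustering without Voronoi. In *AISTATS*, 2010.
19. Z. Zhang, J. Huang, and Q. Feng. Faster approximation schemes for (constrained) $k$-means with outliers. In *MFCS*, pages 84:1–84:17, 2024.
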